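# Regret Bounds for Satisficing Without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A single learner can satisfice in a multi-armed bandit with constant regret. We determine what satisficing costs when several players must occupy different satisfactory arms and can neither communicate nor observe collisions. The answer depends on the number $s$ of spare arms. Without shared randomness the minimax satisficing regret is $\Theta(T^{2/(s+3)})$, so every spare arm lowers the exponent. With shared randomness it is $\Theta(\sqrt T)$ for $s=0$, $\Theta(\log^2T)$ for $s=1$, and $\Theta(\log T)$ for $s\geqslant2$. These rates can be kept while guaranteeing the optimal rates $T^{4/5}$ and $T^{3/4}$, respectively, on arbitrary instances. The lower bounds come from Sperner's lemma. The upper bounds use a way of rounding to matchings under which players whose estimates differ by $\delta$ collide with probability only $O(\delta^{s+1})$.

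## 1 Introduction

A learner who only needs a good enough action can stop exploring once she has found one. Michel et al. (2023) made this precise for multi-armed bandits: if some arm exceeds a given satisfaction level, the regret with respect to that level can be bounded independently of the horizon $T$. Their motivating example is a cognitive radio looking for a channel of sufficient quality.

Radios are rarely alone, however. Several of them have to end up on different channels, each good enough for its user. Having many acceptable solutions, which helps a single learner, now creates a difficulty, because players with different data must select compatible ones. We ask how much of the advantage of satisficing survives if no information passes between the players.

Consider two players and two arms. Both arms satisfy the first player, and at least one satisfies the more demanding second player. Move from an instance where only arm 1 suits the second player to one where only arm 2 does, through instances where both do. Somewhere the players must swap arms. Their estimates differ, so near that point they collide. With a spare arm they could swap in three single moves, none of which needs exact timing. The difficulty then returns in a two-dimensional family of instances, and each further spare arm pushes it up by one dimension.

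We show that this mechanism determines the minimax regret. All rates in the following table are tight in $T$, including the logarithms.

| Spare arms | No shared randomness | Shared randomness |
|---|---|---|
| $s=0$ | $T^{2/3}$ | $\sqrt T$ |
| $s=1$ | $\sqrt T$ | $\log^2T$ |
| $s\geqslant 2$ | $T^{2/(s+3)}$ | $\log T$ |
| no assumption | $T^{4/5}$ | $T^{3/4}$ |

The upper bounds hold for all satisfaction levels. The lower bounds hold for suitable levels once there are $2(s+1)(s+2)+1$ players.

### 1.1 Setting

There are $m\geqslant2$ players and $K\geqslant m$ arms. Arm $a$ has a reward distribution on $[0,1]$ with unknown mean $\mu_a$. At each step $t\leqslant T$, player $j$ chooses an arm $A_t^j$ and observes a sample from it. All samples are independent, and collisions do not affect them. The players know their indices and the horizon $T\geqslant3$, and may randomize privately. In the model with *shared randomness* they also see a common random seed before the first step.

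Player $j$ is satisfied with arm $a$ if she is alone on it and $\mu_a\geqslant S_{ja}$. The levels $S_{ja}\in[0,1]$ are known. They may depend on the arm, as when a radio has different gains on different channels. A colliding player earns nothing, so the loss of a profile $\mathbf a=(a_1,\dots,a_m)$ is

$$\ell_\mu(\mathbf a):=\sum_{j=1}^m\max\big\{S_{ja_j}-\mu_{a_j}\mathbb 1\{a_i\ne a_j\text{ for all }i\ne j\},\,0\big\}.$$

We write $\mathcal R_T^S:=\sum_{t\leqslant T}\ell_\mu(A_t)$ and call $R_T^S:=\mathbb E\,\mathcal R_T^S$ the *$S$-regret*. The *excess regret* is $R_T:=R_T^S-T\min_{\mathbf a}\ell_\mu(\mathbf a)$. For a single player whose level is out of reach, this is the classic regret.

A *matching* $M$ assigns distinct arms to all players. For $0\leqslant s\leqslant K-m$ define

$$\gamma_s(\mu):=\min_{|D|=s}\ \max_{M\text{ avoiding }D}\ \min_j\big(\mu_{M(j)}-S_{jM(j)}\big),$$

where $D$ ranges over sets of arms. An instance has *$s$ spare arms with margin $\gamma>0$* if $\gamma_s(\mu)\geqslant\gamma$. That is, everybody can be satisfied with margin $\gamma$ even after any $s$ arms are removed.

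Throughout, $k:=s+1$ and $\|\cdot\|$ is the maximum norm, in which $\gamma_s$ is 1-Lipschitz. In upper bounds, $C$ denotes constants that depend only on $K$ and $s$ and are polynomial in $K$ for fixed $s$.

### 1.2 Related Work

The constant bounds of Michel et al. (2023) build on Bubeck et al. (2013). Feng et al. (2024) give constant bounds that depend on the means only through the margin. For several players with individual levels, Bistritz et al. (2021) obtain constant regret, and Liu & Fang (2024) do so for a time-averaged criterion. In these multi-player models collisions affect the observations and so carry information.

The model in which nothing passes between the players was studied by Bubeck & Budzinski (2020), Bubeck et al. (2021), and Liu & Sellke (2022). These are the works closest to ours. They maximize the total reward, for which regret $O(\sqrt{T\log T})$ is attainable, while optimal gap-dependent bounds cannot hold for all gaps at once. We take from them the ideas of moving decision boundaries around and of seeking topological obstructions. To our knowledge, satisficing has not been analyzed in this model.

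Several tools come from elsewhere. Sperner's lemma is a standard obstruction in distributed computing (Herlihy & Shavit, 1999) and in list replicability (Dixon et al., 2023). Rounding to a shifted grid, as in Impagliazzo et al. (2022), gives disagreement probability $O(\delta)$. To reach $O(\delta^{s+1})$ we combine a projection onto a skeleton in the manner of Federer & Fleming (1960) with an iterated form of the isolation lemma (Mulmuley et al., 1987). The final step adapts the link between unique optimal assignments and mean payoff games (Akian et al., 2012). Qualitative connectivity under a Hall condition with surplus is studied by Wdowinski (2025).

## 2 The Realizable Case

In this section $\gamma_s(\mu)\geqslant\gamma>0$. The following benchmark, proved in Appendix B, shows that any growth in $T$ is due to the lack of communication.

**Proposition 1.** *A controller who sees all samples achieves $R_T^S\leqslant mK(1+\frac{m}{8\gamma})$. This also holds for $m=1$.*

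### 2.1 Algorithms

Give each pair $e=(j,a)$ a threshold $\tau_e\in[\frac14,\frac34]$. For an estimate $x\in[0,1]^K$ set

$$y_e(x):=x_a-S_{ja}-\tau_e\gamma_s(x),\qquad \rho(x):=\min\big\{\tfrac14\gamma_s(x),\ k\text{-th smallest of the }|y_e(x)|\big\}.$$

These functions are 2-Lipschitz. The sign of $y_e$ says whether the pair $e$ looks acceptable. For a given margin, $\rho$ is small only if $s+1$ of these decisions are close at the same time. The next lemma says that any $s$ close decisions are harmless.

**Lemma 1.** *There are maps $\Phi_j(x,\tau)$ with values in the set of arms, and a number $2\leqslant B\leqslant C$, with the following property. Let $r(x,\tau):=\max\{\rho(x),0\}/B$. If $\|x^j-\mu\|<r(\mu,\tau)$ for all $j$, then*

$$\ell_\mu\big(\Phi_1(x^1,\tau),\dots,\Phi_m(x^m,\tau)\big)=0.$$

The maps are constructed in Appendix A. The players need not compute the same matching: each plays her own part of her own solution, and the parts fit together. We call $r$ the *safe radius*. It is 1-Lipschitz in $x$, and it is rarely small.

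**Lemma 2.** *(a) If the $\tau_e$ are independent and uniform, then $\mathbb P(r(\mu,\tau)\leqslant z)\leqslant C(z/\gamma)^k$ for all $z\geqslant0$.*

*(b) There is a sequence $\tau_1,\dots,\tau_T$, independent of $\mu$ and $\gamma$, such that for all $z\geqslant0$ at most $C(1+T(z/\gamma)^k)$ steps have $r(\mu,\tau_t)\leqslant z$.*

*Proof.* It suffices to prove both claims for $\rho$ and $z<\gamma/4$. Then $\rho\leqslant z$ requires $|y_e|\leqslant z$ for $k$ pairs. There are at most $K^{2k}$ choices of these pairs, and each inequality confines $\tau_e$ to an interval of length $2z/\gamma$. This gives (a).

For (b), choose a prime $P\in[K^2T^{1/k},2K^2T^{1/k}]$ and identify the pairs with distinct elements of $\mathbb F_P=\{0,\dots,P-1\}$. Take distinct polynomials $f_1,\dots,f_T$ over $\mathbb F_P$ of degree less than $k$, and put $\tau_{t,e}:=\frac14+\frac{f_t(e)}{2P}$. Such a polynomial is determined by $k$ of its values, so the count is at most $K^{2k}(1+4Pz/\gamma)^k$. $\square$

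The first algorithm is deterministic. It sweeps through the thresholds, so that no instance is difficult for long.

---

**Algorithm 1**: SWEEP-SAT (player $j$)

**Require:** levels, $s$, $T$, $n$

1. Play each arm $n$ times and let $\hat\mu^j$ be the vector of empirical means.
2. At each later step $t$ play $\Phi_j(\hat\mu^j,\tau_t)$, with $\tau_t$ from Lemma 2(b).

---

With shared randomness it is better to draw the thresholds once and explore only as long as they require. The resulting algorithm does not need to know $\gamma$.

---

**Algorithm 2**: COMMIT-SAT (player $j$)

**Require:** levels, $s$, $T$, shared uniform thresholds $\tau$

1. For $n=1,2,4,\dots$, sample until each arm has $n$ samples, and compute $\hat\mu^j$. Stop as soon as $r(\hat\mu^j,\tau)>2\beta_n$, where $\beta_n:=\sqrt{\log(2KT/n)/(2n)}$.
2. Play $\Phi_j(\hat\mu^j,\tau)$ at all remaining steps.

---

### 2.2 Regret Bounds

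Define

$$\Psi:=T^{\frac2{s+3}}\gamma^{-\frac{2(s+1)}{s+3}},\qquad \Psi':=\Psi\,(\log T)^{\frac{s+1}{s+3}},\qquad 
\Gamma:=\begin{cases}\gamma^{-1}\sqrt T&s=0,\\ \gamma^{-2}\log^2T&s=1,\\ \gamma^{-2}\log T&s\geqslant2.\end{cases}$$

**Theorem 1.** *If $\gamma_s(\mu)\geqslant\gamma$, then SWEEP-SAT with $n=\lceil\Psi\rceil$ satisfies $R_T^S\leqslant C\Psi$. With $n=\lceil\Psi'\rceil$ it satisfies $\mathcal R_T^S\leqslant C\Psi'$ with probability at least $1-1/T$.*

**Theorem 2.** *If $\gamma_s(\mu)\geqslant\gamma$, then COMMIT-SAT satisfies $R_T^S\leqslant C\Gamma$.*

**Lower bounds** All three bounds are optimal in both $T$ and $\gamma$.

**Theorem 3.** *Let $s\geqslant0$, $m\geqslant2(s+1)(s+2)+1$ and $K\geqslant m+s$. There are levels $S_{ja}\in\{\frac14,\frac12,1\}$ and a constant $c=c(K)>0$ such that the following holds for $0<\gamma\leqslant\frac18$ and $T\geqslant T_0(K,\gamma)$. The suprema are over Bernoulli instances with $\gamma_s(\mu)\geqslant\gamma$.*

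*(a) Every algorithm without shared randomness has $\sup_\mu R_T^S\geqslant c\Psi$.*

*(b) Every algorithm has $\sup_\mu R_T^S\geqslant c\Gamma$.*

*(c) Every algorithm has $\sup_\mu\mathbb P(\mathcal R_T^S>c\Psi')>1/T$.*

**Comparison to other bounds** With shared randomness and no spare arm, satisficing has the same $\sqrt T$ rate as maximizing the total reward, up to logarithms. One spare arm makes it exponentially cheaper. By parts (a) and (c), this exponential saving needs the shared seed and is lost if one asks for confidence $1-1/T$. These are minimax statements, and the hard instance may depend on $T$.

**A common level** If all levels are equal, the topological obstruction disappears, and we can say exactly when constant regret survives. The proof is in Appendix B.

**Proposition 2.** *Let all levels equal $\frac12$, and fix $0<\gamma\leqslant\frac18$. With or without shared randomness, the minimax $S$-regret over instances with $\gamma_s(\mu)\geqslant\gamma$ is bounded if $K-m-s<\lfloor K/m\rfloor$, and is $\Theta(\log T)$ otherwise.*

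### 2.3 Proofs

#### 2.3.1 Proof of Theorem 1

Let $\delta:=\max_j\|\hat\mu^j-\mu\|$. Hoeffding's inequality gives $\mathbb P(\delta>z)\leqslant2mKe^{-2nz^2}$. Hence $\mathbb E\delta^k\leqslant Cn^{-k/2}$, and $\delta\leqslant C\sqrt{\log(T)/n}$ with probability at least $1-1/T$.

Each step costs at most $m$. By Lemma 1, a step after the exploration costs nothing unless $r(\mu,\tau_t)\leqslant\delta$. Lemma 2(b) therefore gives

$$\mathcal R_T^S\leqslant mKn+C\big(1+T(\delta/\gamma)^k\big).$$

Both claims follow from $T\gamma^{-k}\Psi^{-k/2}=\Psi$ and $T\gamma^{-k}(\log(T)/\Psi')^{k/2}=\Psi'$. $\square$

#### 2.3.2 Proof of Theorem 2

Condition on $\tau$ and write $r=r(\mu,\tau)$, which is almost surely positive. Let $n'$ be the least power of two with $n'\geqslant8r^{-2}\log(2K(1+Tr^2))$. We claim that the conditional regret is at most $3mKn'$. This is trivial if $Kn'>T$, so assume otherwise. The choice of $n'$ ensures $\beta_{n'}\leqslant r/4$.

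A given player's error in phase $n$ exceeds $\beta_n$ with probability at most $n/T$. So with probability at least $1-2mn'/T$, this happens for no player and no $n\leqslant n'$. On that event everybody stops by phase $n'$, because $r-\beta_{n'}>2\beta_{n'}$. A player who stops in phase $n$ has

$$r\geqslant r(\hat\mu^j,\tau)-\beta_n>\beta_n\geqslant\|\hat\mu^j-\mu\|.$$

By Lemma 1 there is no loss after step $Kn'$. The conditional regret is thus at most $mKn'+2m^2n'$, which proves the claim.

Now split according to $r\sqrt T\leqslant1$ or $2^{i-1}<r\sqrt T\leqslant2^i$ for $i\geqslant1$. By Lemma 2(a),

$$R_T^S\leqslant CT\sum_{i\geqslant0}(i+1)4^{-i}\min\Big\{1,\Big(\frac{2^i}{\gamma\sqrt T}\Big)^k\Big\}.\tag{1}$$

For $k=1$ this is at most $C\sqrt T/\gamma$. For $k\geqslant2$, the terms with $2^i>\gamma\sqrt T$ contribute at most $C\gamma^{-2}\log T$. The others contribute

$$C\gamma^{-2}\sum_{i:\,2^i\leqslant\gamma\sqrt T}(i+1)\Big(\frac{2^i}{\gamma\sqrt T}\Big)^{k-2},$$

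which is at most $C\gamma^{-2}\log^2T$ for $k=2$ and at most $C\gamma^{-2}\log T$ for $k\geqslant3$. $\square$

#### 2.3.3 Proof of Theorem 3

In this proof $c$, $C$ and $C_0$ are positive constants that depend only on $K$.

**The instances** Take disjoint groups of arms $U_0,\dots,U_k$, $V_0,\dots,V_k$ and $Z$, each of size $k$. Every player has a *list* of arms:

- One *leader* has the list $U:=\bigcup_iU_i$.
- For each $i$, there are $k$ *inner* players with the list $U_i\cup V_i$.
- For each $i$, there are $k$ *outer* players with the list $V_i\cup Z$.
- Each remaining player has the list consisting of $Z$ and one new arm of her own.

This uses $m+s$ arms. The leader's level is $\frac12$ on her list, the other players' levels are $\frac14$ on their lists, and all other levels are $1$.

Let $\mathcal D:=\{p\in[0,2k+3]^{k+1}:\max_ip_i\geqslant2\}$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. In instance $p\in\mathcal D$, the arms in $U_i$ have mean $\frac12+\gamma\operatorname{clip}(2p_i-3)$, and all other arms have mean $\frac12$.

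We check that $\gamma_s\geqslant\gamma$. The groups of arms are the vertices of a tree whose edges are the groups of inner and outer players. Any $e\geqslant1$ edges of a tree touch at least $e+1$ vertices, and each remaining player brings her own arm as well as $Z$. So the lists of a nonempty set $J$ of non-leaders contain at least $|J|+k$ arms, and all these pairs have margin at least $\frac18$. The leader has at least $k$ arms with margin $\gamma$. Hence every nonempty set $J$ of players has at least $|J|+s$ arms with margin $\gamma$, and Hall's theorem applies after removing any $s$ arms.

A *conflict* is a step with a collision or with a player outside her list. It costs at least $\frac14$ in every instance $p$. If $n_j$ counts the pulls of $U$ by an outer player $j$, then $n_j\leqslant4\mathcal R_T^S$.

**The obstruction** For an integer $L\geqslant1$, take the Freudenthal triangulation of the simplex $\{v\in\mathbb R_+^{k+1}:\sum_iv_i=2(k+1)\}$ that divides each edge into $L$ parts. It has at most $(L+1)^k$ vertices, of which at most $CL^{k-1}$ lie on the boundary. Call two vertices *neighbors* if they lie in a common cell, allowing equality. Each vertex has at most $C$ neighbors, all within distance $2(k+1)/L$.

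Given a shift $h\in[0,1]^{k+1}$, identify vertex $v$ with the instance $p=v+h\in\mathcal D$. For neighbors $p,p'$ and an outer player $j$, let $\mathbb Q_{p,p',j}$ be the law of the play when $j$ draws her samples from $p'$ and all others draw theirs from $p$.

**Lemma 3.** *Fix the shared seed, $L$, $h$ and a step $t$. Then at least one of the following holds.*

*(i) At some boundary vertex the expected loss at step $t$ is at least $\gamma/K$.*

*(ii) Under some $\mathbb Q_{p,p',j}$, step $t$ is a conflict with probability at least $K^{-2}$.*

*Proof.* Given the seed, the players act independently. At each vertex choose for each player a most likely arm at step $t$, her *mode*. It has probability at least $1/K$. If the modes at some vertex form a conflict, then (ii) holds with $p'=p$. Otherwise label each vertex by the index $i$ such that the leader's mode lies in $U_i$. If a vertex with $v_i=0$ has label $i$, the leader's mode has mean $\frac12-\gamma$, and (i) holds.

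In the remaining case Sperner's lemma yields a cell whose vertices carry all $k+1$ labels. Consider the modes at its vertex with label $i$. The leader occupies an arm of $U_i$. This forces an inner player of group $i$ onto $V_i$, which forces an outer player of group $i$ onto $Z$. We obtain $k+1$ different outer players, each with a mode in $Z$ at her own vertex. As $|Z|=k$, two of these modes coincide, which gives (ii). $\square$

**Change of measure** Let $q:=k+2$. For every event $F$ and every $n$,

$$\mathbb Q_{p,p',j}(F)\leqslant\mathbb P_{p'}(n_j>n)+\mathbb P_p(F)^{1-1/q}\exp(C_0\gamma^2n/L^2).\tag{2}$$

This holds both unconditionally and given the seed. To see it, note that the likelihood ratio $\Lambda=d\mathbb Q_{p,p',j}/d\mathbb P_p$ has one factor for each pull of $U$ by player $j$. Each factor has conditional mean $1$ and lies within $C\gamma/L$ of $1$. By Taylor's theorem its conditional $q$-th moment is at most $\exp(C_0\gamma^2/L^2)$. Hence $\mathbb E_p[\Lambda^q\exp(-C_0\gamma^2n_j/L^2)]\leqslant1$, and Hölder's inequality bounds the probability of $F\cap\{n_j\leqslant n\}$. Finally, $n_j$ has the same law under $\mathbb Q_{p,p',j}$ as under $\mathbb P_{p'}$.

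Suppose that, given the seed,

$$\mathbb P_{p'}(n_j>n)\leqslant\tfrac1{2K^2}\quad\text{for all vertices }p'\text{ and all outer players }j.\tag{3}$$

Since $1-1/q\geqslant\frac12$, Lemma 3 and eq. 2 imply for each $t$, still given the seed, that

$$1\leqslant\frac K\gamma\sum_{p\text{ on the boundary}}\mathbb E_p\ell(A_t)+16K^4e^{2C_0\gamma^2n/L^2}\sum_p\mathbb E_p\ell(A_t).$$

Let $R\geqslant1$ bound the $S$-regret at all vertices. Summing over $t$ gives

$$T\leqslant C\Big(\frac{L^{k-1}}\gamma+L^ke^{2C_0\gamma^2n/L^2}\Big)R.\tag{4}$$

Here $R$ refers to the regret given the seed. If eq. 3 holds for every seed, we may average first, and eq. 4 also holds for the unconditional regret.

**Part (a)** Let $R\geqslant1$ bound the regret on $\mathcal D$. As there is no seed, Markov's inequality gives eq. 3 for $n=8K^2R$. With $L=\lceil\gamma\sqrt n\rceil$ we obtain

$$T\leqslant C\big(L^{k-1}/\gamma+L^k\big)R.\tag{5}$$

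For large $T$ this forces $L\geqslant1/\gamma$. Then $T\leqslant C\gamma^kR^{1+k/2}$, that is, $R\geqslant c\Psi$.

**Part (b) for $s=0$** Eq. 3 always holds for $n=T$. With $L=\lceil\gamma\sqrt T\rceil$, eq. 4 becomes

$$T\leqslant C\big(1/\gamma+\gamma\sqrt T\big)R.\tag{6}$$

For $T\geqslant\gamma^{-4}$ this gives $R\geqslant c\sqrt T/\gamma$.

**Part (b) for $s\geqslant1$** Fix the seed and let $R(p)$ be the conditional regret in instance $p$. Put $x_0:=\gamma^{-2}\log T$ and $x_1:=T^{1/(4k)}$. For $x\in[x_0,x_1]$ choose

$$n=8K^2x,\qquad L=\Big\lceil\sqrt{8C_0\gamma^2n/\log T}\Big\rceil\leqslant C\sqrt{x/x_0}.$$

We claim that $\{p\in\mathcal D:R(p)>x\}$ has volume at least $(L+1)^{-k}$. If not, a union bound over the vertices shows that for some shift $h$ all vertices have $R(p)\leqslant x$. Then eq. 3 holds, and eq. 4 gives

$$T\leqslant C\big(\gamma^{-1}+T^{1/4}\big)x^{1+k/2}\leqslant C\big(\gamma^{-1}+T^{1/4}\big)T^{1/4}.$$

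This is false for large $T$, which proves the claim. Consequently

$$\int_{\mathcal D}R(p)\,dp\geqslant c\int_{x_0}^{x_1}(x_0/x)^{k/2}\,dx.$$

For large $T$ the right side is at least $cx_0\log T$ if $k=2$, and at least $cx_0$ if $k\geqslant3$. Averaging over the seed and dividing by the volume of $\mathcal D$ proves (b).

**Part (c)** Let $x=c_1\Psi'$, and suppose that $\mathbb P_p(\mathcal R_T^S>x)\leqslant1/T$ on all of $\mathcal D$. Then $R_T^S\leqslant x+m$. Let $X\leqslant4\mathcal R_T^S$ be the number of conflicts. Choose $n=4x$ and $L=\lceil\sqrt{qC_0\gamma^2n/\log T}\rceil$. By eq. 2, each $\mathbb Q=\mathbb Q_{p,p',j}$ satisfies

$$\mathbb Q(X>4x)\leqslant T^{-1}+T^{-1+2/q}.$$

Hence $\mathbb E_{\mathbb Q}X\leqslant4x+1+T^{2/q}\leqslant5x$ for large $T$. Sum Lemma 3 over $t$ and average over the seed. Since $L\geqslant1/\gamma$ for large $T$, this yields

$$T\leqslant C\big(L^{k-1}/\gamma+L^k\big)x\leqslant Cx\Big(\frac{\gamma^2x}{\log T}\Big)^{k/2}=Cc_1^{q/2}\,T.$$

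This is a contradiction if $c_1$ is small enough. $\square$

## 3 The General Case

We now drop the assumption that the levels can be met. As Michel et al. (2023) do for one player, we want to keep the bounds of the realizable case and have optimal excess regret in the worst case.

### 3.1 Algorithms

We add a fallback to the rule $\Phi$. Given $\varepsilon>0$ and $\theta\in[0,1]$, let $\zeta:=\varepsilon(1+\theta)$ and $\mathcal G:=\varepsilon(\theta+\mathbb Z)$. Define $\bar\Phi$ and $\bar r$ as follows.

- If $\gamma_s(x)>\zeta$, let $\bar\Phi_j:=\Phi_j$ and $\bar r(x):=\min\{r(x,\tau),\gamma_s(x)-\zeta\}$.
- Otherwise round each $x_a$ down to $\mathcal G$. Let $\bar\Phi$ be a profile of least loss for the rounded vector, with fixed tie-breaking. Let $\bar r(x):=\min\{\zeta-\gamma_s(x),\min_a\operatorname{dist}(x_a,\mathcal G)\}$.

COMMIT-SAT$^+$ is COMMIT-SAT with $\bar\Phi$ and $\bar r$, where $\varepsilon=T^{-1/4}$ and $\theta$ is shared and uniform.

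SWEEP-SAT$^+$ is SWEEP-SAT with $\bar\Phi$, where $\varepsilon=T^{-1/5}$, $\theta_t=t/T$ and $n=\lceil\Psi\rceil$. There is one further change: a player who finds $\gamma_s(\hat\mu^j)<\frac34\gamma$ replaces her estimate by one from $\lceil T^{4/5}\rceil$ new samples of each arm.

### 3.2 Regret Bounds

**Theorem 4.** *(a) COMMIT-SAT$^+$ satisfies $R_T\leqslant CT^{3/4}$ on every instance, and $R_T^S\leqslant C\Gamma$ if $\gamma_s(\mu)\geqslant\gamma\geqslant4T^{-1/4}$.*

*(b) For $8T^{-1/5}\leqslant\gamma\leqslant1$, SWEEP-SAT$^+$ satisfies $R_T\leqslant CT^{4/5}$ on every instance, and $R_T^S\leqslant C\Psi$ if $\gamma_s(\mu)\geqslant\gamma$.*

**Theorem 5.** *For $K\geqslant m\geqslant5$ there are levels for which every algorithm has $\sup_\mu R_T=\Omega(T^{3/4})$. Without shared randomness, $\sup_\mu R_T=\Omega(T^{4/5})$.*

**Discussion** The players can thus aim for $s$ spare arms without worsening their worst-case rate. The instances behind Theorem 5 are realizable, with a margin that shrinks as $T$ grows. So the larger exponents are caused by the loss of the margin, even before the levels become unattainable.

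### 3.3 Proofs

#### 3.3.1 Proof of Theorem 4

We use four properties of the extended rule.

1. The function $\bar r$ is 1-Lipschitz. This is clear within each branch. For $x,x'$ in different branches, $\bar r(x)+\bar r(x')\leqslant|\gamma_s(x)-\gamma_s(x')|$.
2. If all errors are below $\bar r(\mu)$, the excess loss is at most $2m\varepsilon$. Indeed, all players then use the branch of $\mu$. In the first branch the loss is zero by Lemma 1. In the second they round to the same vector, and $\ell_\mu$ is $m$-Lipschitz in $\mu$.
3. If $\gamma_s(\mu)\geqslant4\varepsilon$, then $\mu$ is in the first branch and $\bar r(\mu)=r(\mu,\tau)$.
4. For every $\mu$, the event $\bar r(\mu)\leqslant z$ has probability at most $Cz/\varepsilon$ for random $(\tau,\theta)$. Along $(\tau_t,\theta_t)$ it occurs at most $C(1+Tz/\varepsilon)$ times. For the term $r$, this follows from Lemma 2, because the first branch requires $\gamma_s(\mu)>\varepsilon$. The other terms confine $\theta$ to at most $2K+1$ intervals of length at most $2z/\varepsilon$.

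For (a), properties 1 and 2 let us repeat the proof of Theorem 2. If $\gamma_s(\mu)\geqslant\gamma\geqslant4\varepsilon$, property 3 gives the same bound as before. In general, property 4 gives eq. 1 for the excess regret, with $k=1$, with $\varepsilon$ in place of $\gamma$, and with an extra term $2m\varepsilon T$. Hence $R_T\leqslant C\sqrt T/\varepsilon+2m\varepsilon T\leqslant CT^{3/4}$.

For (b), the assumption on $\gamma$ implies $\Psi\leqslant T^{4/5}$. Imagine that all players' second batches are drawn, and let $\delta_1,\delta_2$ be the largest errors in the two batches. By Markov's inequality for $\delta_1^k$, the event $\delta_1>\gamma/4$ contributes at most $C\Psi$ to the regret. Outside this event, nobody uses the second batch if $\gamma_s(\mu)\geqslant\gamma$, and everybody does if $\gamma_s(\mu)<\gamma/2$. Exploration therefore costs at most $C\Psi$ in the former case, and at most $CT^{4/5}$ always.

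If $\gamma_s(\mu)\geqslant\gamma/2$, then by property 3 the remaining steps cost at most $C(1+T\gamma^{-k}\,\mathbb E\max\{\delta_1,\delta_2\}^k)\leqslant C\Psi$. Otherwise, by properties 2 and 4, their excess cost is at most $2m\varepsilon T+C(1+T\,\mathbb E\delta_2/\varepsilon)\leqslant CT^{4/5}$. $\square$

#### 3.3.2 Proof of Theorem 5

Use the instances of Section 2.3.3 with $s=0$. Their levels do not depend on $\gamma$, and $R_T=R_T^S$ on them. Eq. 6 with $\gamma=T^{-1/4}/8$ gives the first claim. Without shared randomness, eq. 5 gives $T\leqslant C(R/\gamma+\gamma R^{3/2})$, and $\gamma=T^{-1/5}/8$ gives the second claim. $\square$

## 4 Conclusion

For one learner, a positive margin is enough to make satisficing cheap. For silent players it is not: they also need room to change their assignment one player at a time, and the number of spare arms fixes the rate.

Some questions remain open. Our polynomial factors in $K$ have large degree, and the table behind them is obtained by a probabilistic argument, so we do not claim computational efficiency. We also do not know the exact rate for each individual matrix of levels, or for fewer players than Theorem 3 requires.

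## A Proof of Lemma 1

The rule $\Phi$ turns an estimate into weights on the pairs, turns the weights into scores, and allocates the arms by an auction.

**Step 1: Weights** If $\rho(x)\leqslant0$, let $\Phi_j(x,\tau)$ be arbitrary. Otherwise put

$$w_e(x):=\frac12+\frac{y_e(x)}{2\max\{|y_e(x)|,\rho(x)\}}\in[0,1].$$

Let $W$ be the set of $w\in[0,1]^{mK}$ that have at most $s$ fractional entries and whose entries equal to $1$ contain a matching after any $s$ arms are removed. The weights have three properties.

(W1) $w(x)\in W$. Indeed, at most $s$ pairs have $|y_e|<\rho$. Also, $x_a-S_{ja}\geqslant\gamma_s(x)$ implies $y_e\geqslant\gamma_s(x)/4\geqslant\rho$, and hence $w_e=1$.

(W2) If $w_{ja}(x)>0$, then $y_{ja}>-\rho\geqslant-\gamma_s(x)/4$, and hence $x_a>S_{ja}$.

(W3) If $\|x-\mu\|<\rho(\mu)/2$, then $\rho(x)>0$ and $\|w(x)-w(\mu)\|\leqslant2\|x-\mu\|/\rho(\mu)$. This holds because $y_e$ and $\max\{|y_e|,\rho\}$ are 2-Lipschitz and their ratio is at most $1$ in absolute value.

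**Step 2: Scores** A *table* assigns a vector $\xi^G\in[0,1]^{mK}$ to each vertex $G$ of the cube $[0,1]^{mK}$. Let $\xi(w)$ be its multilinear interpolation, and define the scores

$$v_e(w):=\xi_e(w)-(2m+2)(1-w_e).$$

They are at most $1$ and are $3K^2$-Lipschitz in $w$. The score of a matching is the sum over its pairs. Its *gap* is its score minus the best score of any other matching on the same set of arms.

**Lemma 4.** *There are a table and a number $\eta\in[1/C,1]$ such that for every $w\in W$, some matching has score at least $-1$ and gap at least $\eta$.*

*Proof.* Draw all entries of the table independently and uniformly from $[0,1]$. Fix $w\in W$, and call it *bad* if no matching has score at least $0$ and gap at least $2\eta$. Each $\xi_e(w)$ is a convex combination of at most $2^s$ table entries. So the scores $v_e(w)$ are independent, with densities at most $2^s$.

Let $D$ be a set of at most $s$ arms, and let $e$ be a pair whose arm is not in $D$. Among the matchings avoiding $D$, compare the best one containing $e$ with the best one not containing $e$. Call $e$ *$D$-critical* if their scores differ by less than $2\eta$. This event does not involve the scores on the arms in $D$. Given all scores except $v_e$, it has probability at most $2^{s+2}\eta$.

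The best matching avoiding $D$ has nonnegative score, since $w\in W$. If $w$ is bad, its gap is below $2\eta$, so one of its pairs is $D$-critical. Repeating this, we find pairs $e_1,\dots,e_k$ on distinct arms $a_1,\dots,a_k$ such that $e_i$ is $\{a_1,\dots,a_{i-1}\}$-critical. For a fixed sequence, the $i$-th event does not involve $v_{e_1},\dots,v_{e_{i-1}}$. Integrating out $v_{e_1},v_{e_2},\dots$ in this order and summing over the sequences gives

$$\mathbb P(w\text{ is bad})\leqslant(2^{s+2}K^2\eta)^{s+1}.$$

The set $W$ is a union of closed faces of the cube of dimension at most $s$. On each such face take an $\eta/(6K^3)$-net with at most $(6K^3/\eta)^s$ points. The probability that this net contains a bad point is at most $C\eta$.

This event depends only on the table at the at most $2^s$ vertices of the face. Each vertex lies in at most $(K^2+1)^s$ faces of dimension at most $s$. The Lovász local lemma states that events of probability at most $\pi$, each independent of all but $d$ others, can be avoided simultaneously if $e\pi(d+1)\leqslant1$. So for some $\eta\geqslant1/C$ there is a table with no bad net point. Moving from a net point to a point that it covers changes each matching's score by at most $\eta/2$, which proves the lemma. $\square$

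**Step 3: Auction** Fix such a table, and put $\lambda:=\eta/(2m)$ and $\kappa:=\lambda/(2m^2)$. Given offsets $u\in\mathbb R^m$, player $j$ bids $v_{ja}+u_j$ on arm $a$. Her *lead* on that arm and her best lead are

$$d_{ja}:=\min\Big\{w_{ja},\ v_{ja}+u_j-\max_{i\ne j}(v_{ia}+u_i)\Big\},\qquad g_j:=\max_ad_{ja}.$$

We choose $u$ so that $g_j=-\kappa u_j$ for all $j$. Equivalently,

$$u_j=\frac1{1+\kappa}\min_a\max\Big\{u_j-w_{ja},\ \max_{i\ne j}(v_{ia}+u_i)-v_{ja}\Big\}.$$

The min-max expression is 1-Lipschitz in $u$ and $6K^2$-Lipschitz in $w$. By the contraction principle there is a unique solution $u(w)$, and it is $6K^2/\kappa$-Lipschitz. The resulting leads $d_{ja}(w)$ are therefore $18K^2/\kappa$-Lipschitz.

**Lemma 5.** *For all $w\in W$ and all $j$, we have $g_j(w)\geqslant\lambda$.*

*Proof.* Suppose not. Then a player with the largest offset has $g_j<\lambda$. Sort the players by decreasing offset and cut the sequence at the first drop larger than $m+2$. Let $J$ be the players before the cut, or all players if there is no such drop. The offsets in $J$ differ by at most $(m-1)(m+2)\leqslant2m^2$. Since $g_j=-\kappa u_j$, every $j\in J$ has $g_j<2\lambda\leqslant\frac12$.

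Let $M$ be the matching of Lemma 4. Take $j\in J$ and $a=M(j)$. The score of $M$ is at least $-1$ and each term is at most $1$. Hence $v_{ja}\geqslant-m$, which implies $w_{ja}\geqslant\frac12$. As $d_{ja}<2\lambda$, some player $i=i(j)\ne j$ satisfies

$$v_{ia}+u_i>v_{ja}+u_j-2\lambda.\tag{7}$$

In particular $u_i>u_j-(m+2)$, so $i\in J$.

The map $j\mapsto i(j)$ on $J$ has a cycle of length at least two. Along this cycle, hand arm $M(j)$ to player $i(j)$. This gives another matching on the same arms. When eq. 7 is summed over the cycle, the offsets cancel, so the score drops by less than $2m\lambda=\eta$. This contradicts the gap of $M$. $\square$

**Completing the proof** Let $\Phi_j(x,\tau)$ be an arm maximizing $d_{ja}(w(x))$, and let $B:=36K^2/(\kappa\lambda)$. Suppose that $\|x^j-\mu\|<\rho(\mu)/B$ for all $j$, and write $a_j=\Phi_j(x^j,\tau)$.

By (W3), $w(x^j)$ is defined and $\|w(x^j)-w(\mu)\|<\kappa\lambda/(18K^2)$. By (W1) and Lemma 5, $d_{ja_j}(w(x^j))\geqslant\lambda$. The Lipschitz bound then gives $d_{ja_j}(w(\mu))>0$.

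So in the single auction determined by $\mu$, player $j$ is the strictly highest bidder on $a_j$. The arms $a_j$ are therefore distinct. Moreover $w_{ja_j}(\mu)>0$, so $\mu_{a_j}>S_{ja_j}$ by (W2). The loss is zero. $\square$

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We adapt the cumulative index of Tamatsukuri & Takahashi (2019). For each pair $e=(j,a)$, let $Z_e$ be the sum of $S_{ja}$ minus the observed sample over the steps at which $e$ was used. Always play a matching that minimizes the largest $Z_e$ among its pairs.

Let $M$ be a matching with margin $\gamma$, and let $H:=\max_{e\in M}\sup_tZ_e(t)\geqslant0$. A pair is used only when $Z_e\leqslant H$, so $Z_e\leqslant H+1$ at all times. For $e\in M$, Hoeffding's lemma makes $\exp(8\gamma Z_e)$ a supermartingale. Hence $\mathbb P(H\geqslant z)\leqslant me^{-8\gamma z}$ and $\mathbb EH\leqslant m/(8\gamma)$. Each pair with $\mu_a<S_{ja}$ contributes $\mathbb EZ_e(T)\leqslant1+\mathbb EH$ to the regret. $\square$

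*Proof of Proposition 2.* The condition $\gamma_s(\mu)\geqslant\gamma$ now says that at most $b:=K-m-s$ arms have mean below $\frac12+\gamma$. If $b<\lfloor K/m\rfloor$, give each player $\lfloor K/m\rfloor$ arms of her own and apply Proposition 1 to each player separately.

For the logarithmic upper bound, take $O(K^4\gamma^{-2}\log(KT))$ samples of each arm, so that all errors are at most $\gamma/(20K^2)$ with probability at least $1-1/T$. Player $j$ gives arm $a$ an interval of length $3(\hat\mu_a^j-\frac12)/\gamma-1$, truncated to $[0,1]$. She lays these half-open intervals end to end from $0$ and plays the arm whose interval contains $j-1+\frac j{m+1}$.

When the errors are that small, her total length is at least $m$, and every arm of positive length is satisfactory. Her endpoints are within $3/(20K)$ of those computed from $\mu$. Two players on the same arm would thus have points at most $1+\frac3{10K}$ apart. But the points are at least $1+\frac1{m+1}$ apart, so there is no collision.

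For the lower bound, let $b\geqslant\lfloor K/m\rfloor$, and let the constants depend on $K$ and $\gamma$. For $|D|\leqslant b$, let $\mu^D$ be the Bernoulli instance with mean $\frac12-\gamma$ on $D$ and $\frac12+\gamma$ elsewhere. Suppose that the regret is at most $R$ on all of these.

Draw a step $t$ uniformly. Given $t$ and the seed, let $\pi_j(a)$ be the probability that $A_t^j=a$ under $\mu^\emptyset$, and award each arm to a player maximizing $\pi_j(a)$. Some player $j$ is awarded a set $D$ with $|D|\leqslant b$. Fix a pair $(j,D)$ for which this event $F$ has probability at least $1/(m2^K)$. Define

$$\alpha:=\mathbb P_{\mu^\emptyset}(A_t^j\notin D\mid F),\qquad\alpha':=\mathbb P_{\mu^D}(A_t^j\in D\mid F).$$

On $F$, under $\mu^\emptyset$, player $j$ collides with probability at least $\sum_{a\notin D}\pi_j(a)^2$. The Cauchy–Schwarz and Jensen inequalities give $\alpha^2\leqslant CR/T$. Under $\mu^D$ each pull of $D$ costs at least $\gamma$. Hence $\alpha'\leqslant CR/T$, and given $F$, player $j$ pulls $D$ at most $CR$ times in expectation.

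Given $F$, the Kullback–Leibler divergence from her history under $\mu^D$ to her history under $\mu^\emptyset$ is therefore at most $CR$. The Bretagnolle–Huber inequality gives $\alpha+\alpha'\geqslant\frac12e^{-CR}$. Together these bounds imply $R=\Omega(\log T)$. $\square$
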